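# A short convergence proof for the asymmetric projection algorithm in strongly monotone quadratic aggregative games

Claude

*Autonomous unpublished manuscript*

**Abstract**—We revisit the algorithm of Paccagnan, Gentile, Parise, Kamgarpour and Lygeros for quadratic aggregative games with affine coupling constraints. We keep their assumptions: compact convex local sets, Slater's condition and a strongly monotone game operator. Firstly, we add two projection inequalities to show that, for all their step sizes, an iteration strictly reduces a weighted distance from any non-solution to any primal-dual solution. Secondly, we deduce from this property that strategies and multipliers converge. Finally, when the local sets are polyhedra, we deduce a linear rate from the same property, without their extra restriction on the step size. The proof uses neither operator splitting theory nor error bounds.

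## I. INTRODUCTION

When many agents share a limited resource, a coordinator can try to enforce the limit by broadcasting a price. Paccagnan et al. [1] proposed such a scheme for quadratic aggregative games, the asymmetric projection algorithm (APA). Their main theorem [1, Theorem 2] states that it converges to the variational equilibrium under strong monotonicity, Slater's condition and an explicit bound on the step size. For polyhedral local sets and a further restriction on the step size, they obtain an R-linear rate [1, Proposition 1]. The proofs, deferred to a technical report, are described there as extending the APA theory of [2, Section 12.5].

The simplest published proof of this convergence theorem that we know is due to Belgioioso and Grammatico [3]. Building on [4], they identify the APA with a preconditioned forward-backward method and apply the theory of averaged operators. The iteration is also of the type studied by Condat [5] and Vũ [6]. Linear rates for such methods are usually derived from an error bound for polyhedral maps [7]–[9]. Lins [10] gives a direct argument for piecewise affine nonexpansive maps.

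Our aim is to obtain both statements of [1] from one qualitative property: every step taken from a non-solution moves strictly closer to every solution. We verify it in a few lines and then use it twice. At a cluster point of the iterates it gives convergence. At a cluster point of the rescaled errors it gives the rate. The weighted norm and the limiting arguments have precedents, which we identify in Section V. The contribution is the shorter complete proof.

Section II sets up the game. Section III identifies its primal-dual solutions with the fixed points of the algorithm, and Section IV proves convergence and the rate. Section V compares the argument with earlier ones.

*Notation:* $\langle\cdot,\cdot\rangle$ is the Euclidean inner product and $\|\cdot\|$ the associated vector or matrix norm. We write $[x;\lambda]$ for a stacked vector and $\Pi_K$ for the Euclidean projection onto a nonempty closed convex set $K$. A point $z\in K$ solves the variational inequality $\mathrm{VI}(K,H)$ if $\langle H(z),z'-z\rangle\ge0$ for all $z'\in K$.

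## II. PROBLEM FORMULATION

### A. The game

Agent $i\in\{1,\dots,N\}$ selects $x^i\in\mathcal X^i\subset\mathbb R^n$ so as to minimize

$$J^i(x^i,x^{-i})=x^{i\top}Q^ix^i+(C^i\sigma(x)+c^i)^\top x^i,\qquad \sigma(x)=\frac1N\sum_{j=1}^Nx^j .$$

The profile $x=[x^1;\dots;x^N]$ must also satisfy $Ax\le b$, with $A\in\mathbb R^{m\times Nn}$. Put

$$\mathcal X:=\mathcal X^1\times\dots\times\mathcal X^N,\qquad \mathcal Q:=\{x\in\mathcal X\mid Ax\le b\}.$$

Since the costs are quadratic, the game operator is affine:

$$F(x):=[\nabla_{x^i}J^i(x^i,x^{-i})]_{i=1}^N=\tilde Fx+f .$$

The matrix $\tilde F$ need not be symmetric. We work under the hypotheses of [1].

*Assumption 1 (Constraints):* The sets $\mathcal X^i=\{x^i\mid g_i(x^i)\le0\}$ are compact and convex, the maps $g_i$ are continuously differentiable, and $\mathcal Q\ne\emptyset$. □

*Assumption 2 (Slater's condition):* The constraints satisfy Slater's condition in the convex programming sense of [11, (5.27)]. That is, the components of the $g_i$ are convex, and some point of $\mathcal Q$ satisfies all non-affine constraints strictly. □

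*Assumption 3 (Strong monotonicity):* The smallest eigenvalue $\mu$ of $(\tilde F+\tilde F^\top)/2$ is positive. □

We set $L:=\|\tilde F\|$ and $\kappa:=L^2/\mu$. This is the constant $\kappa_F$ of [1].

*Definition 1 (Variational equilibrium):* A variational equilibrium is a solution of $\mathrm{VI}(\mathcal Q,F)$. □

Such a point is a generalized Nash equilibrium. Indeed, $J^i$ is convex in $x^i$ by Assumption 3, and varying only $x^i$ in the variational inequality gives the optimality condition of agent $i$.

### B. Two textbook facts

Besides compactness and Banach's contraction principle, we use only the following.

*Fact 1 (Projections):* $z=\Pi_K[a]$ if and only if $z\in K$ and $\langle a-z,z'-z\rangle\le0$ for all $z'\in K$. □

Thus, for any $t>0$, the point $z$ solves $\mathrm{VI}(K,H)$ exactly when $z=\Pi_K[z-tH(z)]$. Adding two instances of Fact 1 gives

$$\big\langle \Pi_K[a]-\Pi_K[a'],\ (a-\Pi_K[a])-(a'-\Pi_K[a'])\big\rangle\ge0. \tag{1}$$

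In particular, $\Pi_K$ is 1-Lipschitz.

*Fact 2 (Multipliers [12, Theorem 28.2]):* Let $\phi_0,\dots,\phi_s$ be finite convex functions on a Euclidean space, and let $\omega:=\inf\{\phi_0(x)\mid\phi_j(x)\le0,\ j\ge1\}$ be finite. If some feasible point satisfies all non-affine constraints strictly, then there are $\nu_j\ge0$ such that $\phi_0+\sum_{j\ge1}\nu_j\phi_j\ge\omega$ everywhere. □

## III. CONNECTION WITH FIXED POINTS

Write $y=[x;\lambda]$ and define

$$\mathcal Y:=\mathcal X\times\mathbb R^m_{\ge0},\qquad T(y):=[F(x)+A^\top\lambda;\ b-Ax].$$

For a step size $\tau>0$, Algorithm 1 of [1] is the iteration $y_{(k+1)}=G(y_{(k)})$, where $G(y):=[x^+;\lambda^+]$ is given by

$$\begin{aligned}
x^+&=\Pi_{\mathcal X}\big[x-\tau(F(x)+A^\top\lambda)\big],\\
\lambda^+&=\Pi_{\mathbb R^m_{\ge0}}\big[\lambda-\tau(b-2Ax^++Ax)\big].
\end{aligned}\tag{2}$$

The agents carry out the first line in parallel, and the coordinator carries out the second. The map $G$ is continuous on $\mathbb R^{Nn+m}$.

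**Lemma 1 (Fixed points):** Under Assumptions 1–3 there is a unique variational equilibrium $x^*$. The fixed points of $G$ are the solutions of $\mathrm{VI}(\mathcal Y,T)$. At least one exists, and each has strategy component $x^*$.

*Proof:* Since $\|u-\tilde Fu/\kappa\|^2\le(1-\mu^2/L^2)\|u\|^2$ for all $u$, the map $x\mapsto\Pi_{\mathcal Q}[x-F(x)/\kappa]$ is a contraction. Its unique fixed point is $x^*$.

By (2), $G(y)=y$ is equivalent to $y=\Pi_{\mathcal Y}[y-\tau T(y)]$, that is, to $y$ solving $\mathrm{VI}(\mathcal Y,T)$. For the remaining claims we use the identity

$$\langle T(\bar y),y-\bar y\rangle=\langle F(\bar x),x-\bar x\rangle+\langle\bar\lambda,Ax-b\rangle+\langle\lambda,b-A\bar x\rangle. \tag{3}$$

The linear function $\langle F(x^*),x-x^*\rangle$ has minimum zero on $\mathcal Q$. Fact 2 therefore gives $\lambda^*\ge0$ with

$$\langle F(x^*),x-x^*\rangle+\langle\lambda^*,Ax-b\rangle\ge0\qquad\forall x\in\mathcal X.$$

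As $Ax^*\le b$, identity (3) shows that $[x^*;\lambda^*]$ solves $\mathrm{VI}(\mathcal Y,T)$.

Conversely, let $\bar y=[\bar x;\bar\lambda]$ be any solution. Taking $x=\bar x$ and letting one entry of $\lambda$ tend to infinity in (3) gives $A\bar x\le b$. Taking $\lambda=0$ and $x\in\mathcal Q$ gives $\langle F(\bar x),x-\bar x\rangle\ge0$. Hence $\bar x=x^*$. ■

## IV. CONVERGENCE OF THE ALGORITHM

### A. One step

The step-size bound of [1] is

$$0<\tau<\left(\frac{\kappa+\sqrt{\kappa^2+4\|A^\top A\|}}{2}\right)^{-1}. \tag{4}$$

For $\tau>0$ it is equivalent to $\tau\kappa+\tau^2\|A\|^2<1$. We need only the weaker condition

$$\tau>0,\qquad \tfrac12\tau\kappa+\tau^2\|A\|^2<1. \tag{5}$$

Define the symmetric bilinear form

$$\langle[u;v],[d;h]\rangle_\tau:=\langle u,d\rangle+\langle v,h\rangle-\tau\langle Au,h\rangle-\tau\langle Ad,v\rangle .$$

Completing a square gives

$$\langle[d;h],[d;h]\rangle_\tau\ge\|h-\tau Ad\|^2+(1-\tau^2\|A\|^2)\|d\|^2. \tag{6}$$

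Under (5) the form is therefore an inner product. We denote its norm by $\|\cdot\|_\tau$.

**Lemma 2 (Strict approach):** Let Assumptions 1 and 3 and condition (5) hold. If $G(p)=p$ and $G(y)\ne y$, then

$$\|G(y)-p\|_\tau<\|y-p\|_\tau .$$

*Proof:* Write $G(y)-p=[u;v]$ and $y-G(y)=[d;h]\neq0$, so that $y-p=[u+d;\,v+h]$. Apply (1) to each line of (2), evaluated at $y$ and at $p$:

$$\begin{aligned}
\langle u,\ d-\tau\tilde F(u+d)-\tau A^\top(v+h)\rangle&\ge0,\\
\langle v,\ h+\tau A(u-d)\rangle&\ge0.
\end{aligned}$$

In the sum the terms $\tau\langle Au,v\rangle$ cancel, leaving

$$\langle[u;v],[d;h]\rangle_\tau\ \ge\ \tau\langle u,\tilde F(u+d)\rangle\ \ge\ \tau\big(\mu\|u\|^2-L\|u\|\|d\|\big)\ \ge\ -\tfrac14\tau\kappa\|d\|^2 .$$

The last step minimizes a quadratic in $\|u\|$. By (6) and (5),

$$\begin{aligned}
\|y-p\|_\tau^2-\|G(y)-p\|_\tau^2&=2\langle[u;v],[d;h]\rangle_\tau+\|[d;h]\|_\tau^2\\
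&\ge\|h-\tau Ad\|^2+\big(1-\tau^2\|A\|^2-\tfrac12\tau\kappa\big)\|d\|^2>0.\qquad\blacksquare
\end{aligned}$$

In particular, the distance from the iterates to any fixed point never increases.

### B. The main theorem

**Theorem 1 (Convergence):** Let Assumptions 1–3 hold and let $\tau$ satisfy (5), as does every $\tau$ in (4). From any initial point, $y_{(k)}$ converges to a solution $\bar y=[\bar x;\bar\lambda]$ of $\mathrm{VI}(\mathcal Y,T)$, and $\bar x$ is the unique variational equilibrium.

*Proof:* Take a fixed point $p$ from Lemma 1. The distances $\|y_{(k)}-p\|_\tau$ decrease to a limit $\ell$, so the iterates have a cluster point $\bar y$. By continuity, $G(\bar y)$ is a cluster point as well. Both lie at distance $\ell$ from $p$, so Lemma 2 forces $G(\bar y)=\bar y$.

Consequently $\|y_{(k)}-\bar y\|_\tau$ is nonincreasing. It tends to zero along a subsequence, hence along the whole sequence. Lemma 1 identifies $\bar y$. ■

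*Remark 1:* Assumption 2 served only to produce one solution of $\mathrm{VI}(\mathcal Y,T)$. Any other constraint qualification that does so can replace it.

### C. The rate

For polyhedral constraints, the algorithm looks the same at all small scales around a fixed point. This lets us apply Lemma 2 to the rescaled errors.

**Lemma 3 (Local homogeneity):** Let $\mathcal X$ be a nonempty polyhedron, let (5) hold, and let $G(\bar y)=\bar y$. Move the origin to $\bar y$. There is $r>0$ such that $G(tz)=tG(z)$ whenever $\|z\|_\tau\le r$ and $0<t\le1$.

*Proof:* Let $P$ be a polyhedron, and let $E$ be the affine subspace on which the constraints active at $\Pi_P[a]$ hold with equality. Then $\Pi_P[a]$ minimizes $\|\cdot-a\|^2$ on $E$ locally, hence globally, so $\Pi_P[a]=\Pi_E[a]$. Only finitely many $E$ occur. By (2), there are thus finitely many affine maps $G_j$ such that $G$ agrees at each point with one of them.

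If $G_j(0)\ne0$, then $G_j$ differs from $G$ throughout a neighbourhood of $0$, by continuity. So only linear $G_j$ occur on some ball $\|z\|_\tau\le r$. For $z$ in this ball, $t\mapsto G(tz)/t$ is continuous on $(0,1]$ and takes values in the finite set $\{G_j(z)\}_j$. It is therefore constant. ■

**Proposition 1 (Linear rate):** In the setting of Theorem 1, let $\mathcal X$ be a polyhedron. There is $q\in(0,1)$, possibly depending on the initial point, such that

$$\|y_{(k+1)}-\bar y\|_\tau\le q\,\|y_{(k)}-\bar y\|_\tau\qquad\forall k\ge0 .$$

In particular, $\limsup_k\|y_{(k)}-\bar y\|^{1/k}<1$.

*Proof:* Move the origin to $\bar y$ and take $r$ from Lemma 3. A nonzero iterate is not a fixed point, because the sequence tends to $0$. By Lemma 2, the ratio $\|y_{(k+1)}\|_\tau/\|y_{(k)}\|_\tau$ is below one whenever it is defined. So if no $q$ exists, these ratios tend to one along a subsequence, to which we restrict $k$.

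Write $y_{(k)}=t_kz_k$ with $\|z_k\|_\tau=r$ and $t_k>0$. Then $t_k\to0$, and we may assume $t_k\le1$ and $z_k\to z$. By Lemma 3 the ratios equal $\|G(z_k)\|_\tau/r$, so $\|G(z)\|_\tau=r=\|z\|_\tau$. Lemma 2 with $p=0$ makes $z$ a fixed point, and Lemma 3 then makes each $t_kz$ a fixed point.

The iterates never move away from $t_kz$, and they converge to $0$. Hence

$$t_kr=\|0-t_kz\|_\tau\le\|y_{(k)}-t_kz\|_\tau=t_k\|z_k-z\|_\tau .$$

This contradicts $z_k\to z$. The last claim follows from the equivalence of norms. ■

*Remark 2:* Proposition 1 does not need the additional condition $\|B\|<1$ of [1, Proposition 1]. The display in that proposition also bounds the limit superior strictly from below by zero. That bound is not part of the usual meaning of R-linear convergence, and it fails for an iteration started at a solution, so we do not assert it.

## V. CONNECTION WITH EARLIER PROOFS

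### A. Convergence

The proof in [3] proceeds as follows.

1. It shows that a normal cone plus a skew matrix is maximally monotone.
2. It transfers maximal monotonicity and cocoercivity to a weighted inner product, computing a block of the inverse weight matrix.
3. It concludes that the forward and backward maps are averaged.
4. It invokes a theorem on compositions of averaged maps, and then the convergence theorem for their iterates.

Lemma 2 replaces steps 1–3 and the composition theorem by the sum of two inequalities. The remaining limit argument is the proof of Theorem 1. No operator is split and no matrix is inverted. On the existence side, identity (3) replaces the auxiliary game with $N+1$ players and the comparison of KKT systems in [1, Section III].

We claim neither a new Lyapunov function nor a new step-size range. The norm $\|\cdot\|_\tau$ is that of He and Yuan [13], used also in [3]–[6], and the range (5) appears in [3], [5]. Lemma 2 is an elementary form of the descent property behind those analyses. Direct one-step estimates of this kind are familiar for convex-concave saddle problems [14]. Continuous maps with the property in Lemma 2 are called paracontractions, and the limit argument in Theorem 1 is the classical one for them [15].

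### B. The rate

The usual route requires a quantitative decrease at each step, together with a bound on the distance to the solution set in terms of the residual. That bound comes from Robinson's theorem [7], as in [8], or from Hoffman constants, as in [9]. Proposition 1 uses neither ingredient. The price is that it provides no formula for $q$.

The closest earlier argument is that of Lins [10], who proves that convergent orbits of piecewise affine nonexpansive maps converge R-linearly. The idea of exploiting homogeneity near the limit should be credited to that work. Our version contracts at every step and needs only distances to fixed points, so it runs on Lemma 2 as it stands. Its final display is a special case of the principle that normalized errors of a Fejér monotone sequence cluster in the normal cone to the target set [16].

## VI. CONCLUSIONS

Under the assumptions of [1], two projection inequalities show that the APA strictly approaches every primal-dual solution until it reaches one. This single property yields convergence for all step sizes allowed in [1]. When the local constraints are polyhedral, it yields a linear rate on the same range.
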